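\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

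\begin{document}

\title[Lower bounds for hyperbolic relaxations]{Quasi-polynomial degree lower bounds
for hyperbolic relaxations of Max-3XOR and Max-3SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hyperbolic rank of a nonnegative matrix is the least degree of a hyperbolic
polynomial, in any number of variables, through whose cone the matrix factors.
Lower bounds on it which use only the zero pattern cannot exceed the ordinary rank.

We prove a quasi-polynomial lower bound for matrices whose entries are all nearly
equal. In terms of optimization: for fixed $\eps>0$, a hyperbolic program whose
feasible region depends only on the number $n$ of Boolean variables needs degree
$n^{\Omega(\log n)}$ to approximate weighted Max-3XOR within $\frac12+\eps$, or
weighted Max-3SAT within $\frac78+\eps$. The dimension of the program is unrestricted.
\end{abstract}
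\maketitle

\section{Introduction}

All vector spaces are real and of finite dimension. A homogeneous polynomial $p$ of
degree $k\ge1$ on a space $V$ is \emph{hyperbolic} in direction $e\in V$ if $p(e)>0$
and, for every $v\in V$, the polynomial $\lambda\mapsto p(\lambda e-v)$ has only real
roots. These roots are the \emph{eigenvalues} of $v$ in direction $e$. The vectors with
nonnegative eigenvalues form a closed convex cone~\cite{Garding}, which we call a
\emph{hyperbolicity cone of degree $k$}. Examples are $\RR^k_+$ and the positive
semidefinite $(k\times k)$-matrices. Degrees add under Cartesian products.

The \emph{hyperbolic rank} of a nonnegative matrix $S$ is the least $k$ for which one
can write $S(i,j)=B_j(A_i)$, with points $A_i$ in a hyperbolicity cone $K$ of degree $k$
and linear functionals $B_j$ that are nonnegative on $K$. This is a cone factorization in
the sense of Gouveia, Parrilo and Thomas~\cite{GPT}, who extended the work of
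Yannakakis~\cite{Yannakakis}. The hyperbolic rank is at most the positive semidefinite
rank. It can be far smaller, because the dimension is not counted: second-order cones of
all dimensions have degree~$2$.

Such factorizations govern relaxations of optimization problems. An \emph{instance} $I$
of Max-3XOR on $n$ variables is a probability distribution on equations
$x_i\oplus x_j\oplus x_l=r$ in three distinct variables. An instance of Max-3SAT is a
distribution on clauses in three distinct variables. We write $\val_I(x)$ for the
probability that $x\in\{0,1\}^n$ satisfies a constraint drawn from $I$, and
$\opt(I)=\max_x\val_I(x)$. A \emph{hyperbolic relaxation of degree $k$} consists of an
affine section $C$ of a hyperbolicity cone of degree $k$, a point $A_x\in C$ for each
$x$, and an affine function $\ell_I$ for each $I$, such that $\ell_I(A_x)=\val_I(x)$.
Its value on $I$ is $\rel(I)=\sup_C\ell_I$. As in the standard models of linear and
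semidefinite relaxations~\cite{CLRS,LRS}, the instance enters only through the objective
function. The degree is the parameter of the barrier $-\log p$ used by interior point
methods~\cite{Guler,Renegar}.

Lee and Theis~\cite{LT} showed that a lower bound on positive semidefinite rank which
depends only on the support of the matrix is at most the ordinary rank, and they asked
for methods that go further. For the semidefinite cone such methods now exist. Lee,
Raghavendra and Steurer~\cite{LRS} proved a quasi-polynomial lower bound on the size of
semidefinite relaxations which beat the factor $7/8$ for Max-3SAT. Kothari and
Lin~\cite{KL} raised it to $\exp(\Omega(n/\log^2n))$, and Pelleriti and
Pokutta~\cite{PP} to $\exp(\Omega(n))$.

These proofs write positive semidefinite matrices as squares, an operation which is not
available in a general hyperbolicity cone. Nor can one pass to a semidefinite lift of
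the cone: according to a recent preprint~\cite{OpenAI}, there need not be one. The
obstructions to hyperbolic lifts found by Saunderson~\cite{Saunderson} use chains of
faces and neighborliness. They are support-based, so the theorem of Lee and Theis limits
them too. For approximation they give nothing, since the relevant matrices have no zeros.

\begin{question*}
Can a hyperbolic relaxation of polynomial degree, in arbitrarily many variables, achieve
a better approximation factor for Max-3XOR or Max-3SAT than a random assignment?
\end{question*}

We show that it cannot.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\gamma>0$ such that the following holds for all large~$n$.
Every hyperbolic relaxation of Max-3XOR on $n$ variables of degree at most
$n^{\gamma\log n}$ has an instance $I$ with
\[
  \opt(I)\le\tfrac12+\eps\qquad\text{and}\qquad\rel(I)\ge1-\eps .
\]
The same is true for Max-3SAT, with $\frac78$ in place of $\frac12$.
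\end{theorem}

The constants $\frac12$ and $\frac78$ are best possible. We know of no earlier
superpolynomial degree bound for approximating these problems within any constant factor.
For semidefinite programs the theorem is weaker than~\cite{KL,PP}; what is new is the
class of cones. In the language of matrices, we obtain a lower bound in a case where
neither the support nor the order of magnitude of the entries carries any information.

\begin{corollary}\label{cor:rank}
For every $\eps>0$ there is $\gamma>0$ such that, for all large $r$, some matrix of rank
at most $r$ with all entries in $[1,1+\eps]$ has hyperbolic rank at least
$r^{\gamma\log r}$.
\end{corollary}

The main new step is Proposition~\ref{prop:main}. It says that a map of low degree which
sends a certain explicit set of strings into a hyperbolicity cone of small degree must
also, up to a little noise, send some far-away string into the cone. Its proof uses the
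function $\log p$ in place of square roots. We show that, after a suitable smoothing, the
average of $\log p$ barely distinguishes bounded independence from full independence. We
then recover information about the smallest eigenvalue from these averages.

Several ideas are borrowed. Replacing many small pseudorandom increments one at a time is
a technique from pseudorandomness, see Kane~\cite{Kane}. Bounded independence is used for
semidefinite lower bounds, in a different way, in~\cite{PP}. Our use of the Taylor
coefficients of $\log p$ is in the spirit of Barvinok~\cite{Barvinok}. To get from the
proposition to the theorem we use a rescaling like that of~\cite{BDP}, random
restrictions as in~\cite{CLRS,LRS}, a zero-knowledge proof of
proximity~\cite{KPT,IKOS,IW,GOS}, and H\aa stad's reduction~\cite{Hastad}. For the
transfer of integrality gaps along such reductions, see Tulsiani~\cite{Tulsiani}.

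\section{Factorizations and signed measures}\label{sec:fact}

Let $K$ be the cone of a hyperbolic polynomial $p$, and write $v\preceq w$ for
$w-v\in K$. We use the following classical facts~\cite{Garding,Renegar}. The interior of
$K$ is a connected component of $\{p\ne0\}$. The polynomial $p$ is hyperbolic, with the
same cone, in every direction $e\in\inte K$. In particular,
\begin{equation}\label{eq:tube}
  p(v+iw)\ne0\qquad\text{for all }v\in V,\ w\in\inte K .
\end{equation}

Fix $e\in\inte K$, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $v$ in
direction $e$. Then $p(v)=p(e)\prod_i\lambda_i$, and all $\lambda_i$ lie in $[a,b]$ if and
only if $ae\preceq v\preceq be$. Thus $\|v\|_e:=\max_i|\lambda_i|$ is a seminorm. For a
univariate polynomial $\psi$ put $\tr_e\psi(v):=\sum_i\psi(\lambda_i)$. By Newton's
identities, $\tr_e(v^j)$ is a homogeneous polynomial of degree $j$ in $v$. Hence
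$\tr_e\psi(v)$ is a polynomial, and it is given by the same formula for complex $v$. The
eigenvalues of a complex $v$ satisfy
\begin{equation}\label{eq:complex}
  |\lambda_i|\le\|\re v\|_e+\|\im v\|_e .
\end{equation}
Indeed, \eqref{eq:tube} gives $|\im\lambda_i|\le\|\im v\|_e$, and the same argument
applies to $iv$.

For a signed measure $\mu$ and a function $f$ on $\{0,1\}^n$, possibly vector-valued, we
write $\mu(f)=\sum_x\mu(x)f(x)$. The \emph{mass} of $\mu$ is $\mu(1)$. The results in the
introduction follow from a single statement.

\begin{theorem}\label{thm:measure}
For every $\eps>0$ there is $\gamma>0$ such that the following holds for all large~$n$.
Let $K$ be a hyperbolicity cone of degree at most $n^{\gamma\log n}$, and let
$A\colon\{0,1\}^n\to K$ be any map. Then there are a signed measure $\mu$ of mass $1$ and
an instance $I$ of Max-3XOR such that
\[
  \mu(A)\in K,\qquad \opt(I)\le\tfrac12+\eps,\qquad \mu(\val_I)\ge1-\eps .
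\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The point $\mu(A)$ lies in $K$ and is an affine combination of the points $A_x$. So it is
feasible, and $\rel(I)\ge\ell_I(\mu(A))=\mu(\val_I)$. For Max-3SAT, replace each equation
by the four clauses which exclude its four violating assignments. The value function of
the new instance is $\frac34+\frac14\val_I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The Max-3XOR instances with $\opt(I)\le\frac12+\eps$ form a polytope. For each vertex $I$
of this polytope put $S(x,I)=1-2\eps-\val_I(x)$. Then $S$ has rank at most
$1+\binom n3$. Complementing $x$ replaces $\val_I(x)$ by $1-\val_I(x)$, so all entries lie
in $[\frac12-3\eps,\frac12-\eps]$. If $S(x,I)=B_I(A_x)$ is a factorization through $K$,
then every $\mu$ of mass $1$ with $\mu(A)\in K$ satisfies $\mu(\val_I)\le1-2\eps$ on the
whole polytope. By Theorem~\ref{thm:measure}, the degree of $K$ exceeds
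$n^{\gamma\log n}$. It remains to rescale $S$ and adjust $\eps$ and $\gamma$.
\end{proof}

\section{Polynomial maps into hyperbolicity cones}\label{sec:poly}

Throughout, $t$ is a sufficiently large power of two, and
\[
  T=t^{11},\quad m=tT=t^{12},\quad q=\lceil t^{0.95}\rceil,\quad
  \Lambda=t^{0.01},\quad d=\Bigl\lfloor\frac{\log_2t}{700}\Bigr\rfloor,\quad
  \tau=\frac1{480}.
\]
Note that $128^d\le\Lambda$. We regard a vector in $\RR^m$ as $T$ \emph{blocks} of length
$t$. The relative Hamming distance of two strings is denoted by $\dist$.

A set of sign vectors is \emph{$j$-wise uniform} if any $j$ coordinates of a uniformly
random element are independent uniform signs. We fix a $q$-wise uniform set
$X\subseteq\{\pm1\}^t$ with $|X|\le t^q$, and a $4$-wise uniform set
$G\subseteq\{\pm1\}^m$ with $|G|\le m^4$. For $X$, take the value tables of the
polynomials of degree less than $q$ over $\FF_t$, composed with a nontrivial additive
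character. The set $G$ is obtained from $\FF_m$ in the same way.

Let $M$ be the number of pairs $(g,\theta)$ with $g\in G$ and $\theta$ an integer in
$(-10\sqrt m,10\sqrt m\,]$. We index the coordinates of $\{0,1\}^M$ by these pairs, and
encode $z\in\{\pm1\}^m$ by the string $\beta(z)$ with
\[
  \beta(z)_{g,\theta}=1\iff\langle g,z\rangle\ge\theta .
\]

\begin{definition}\label{def:L}
The set $L\subseteq\{0,1\}^M$ consists of the strings with at most $M/5$ ones, and of the
strings $b$ such that $\dist(b,\beta(x))\le\tau$ for some $x\in X^T$.
\end{definition}

Since $x$ can be guessed, $L$ is accepted by a nondeterministic Boolean circuit of size
$t^{O(1)}$.

Every map $Q\colon\{0,1\}^M\to V$ has a unique multilinear expansion
$Q(b)=\sum_JQ_J\prod_{a\in J}b_a$. This defines its degree and, for $e\in\inte K$, the
quantity $\|Q\|_e:=\sum_J\|Q_J\|_e$. For $w\in[0,1]^M$, the value $Q(w)$ of the expansion
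is the expectation of $Q(b)$ when the bits $b_a$ are independent with means $w_a$.

\begin{proposition}\label{prop:main}
Let $K\subseteq V$ be a hyperbolicity cone of degree $k\le t^d$, and let $e\in\inte K$.
Let $Q\colon\{0,1\}^M\to V$ have degree at most $d$, with $\|Q\|_e\le t^d$ and
$Q(L)\subseteq K$. Put $\xi=t^{-1/20}$. Then there are a string $b^*$ and probability
distributions $\nu,\nu'$ on $\{0,1\}^M$ such that
\begin{enumerate}[(a)]
\item $\dist(b^*,L)\ge\tau$ and $\EE_{b\sim\nu}\dist(b,b^*)\le\xi$;
\item $\EE_\nu Q+\xi\,(e+\EE_{\nu'}Q)\in K$.
\end{enumerate}
\end{proposition}

The two parts of $L$ play different roles. The sparse strings supply, for every $z$, an
interior point of $K$ in whose direction we can take eigenvalues. The strings near
$\beta(X^T)$ force these eigenvalues to be almost nonnegative when $z\in X^T$. We will
show that they then stay almost nonnegative for at least half of all $z$.

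\section{Proof of Proposition~\ref{prop:main}}\label{sec:pfprop}

We first describe the smoothing. A \emph{spike} is a random vector in $\RR^t$ obtained as
follows: choose $s\in\{1,\dots,d\}$ uniformly, and take the average of $s$ independent
vectors, each uniform among the $2t$ vectors of length $t$ on the coordinate axes. Let
$\Gamma$ be the distribution of a spike. It has finite support, contained in the
$\ell_1$-ball of radius $t$.

Put $\rho=t^{-3/2}$. For $z\in\{\pm1\}^m$ we define a distribution $\nu_z$ on
$\{0,1\}^M$ in two steps. First replace each block of $z$, independently with probability
$\rho$, by a fresh spike, and call the result $z'$. Then draw independent bits with means
\[
  \phi(z')_{g,\theta}=\Phi\Bigl(\frac{\langle g,z'\rangle-\theta}{t^5}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. For a map $F$ on $\{0,1\}^M$ we
write $\bar F(z)=\EE_{\nu_z}F$. The choice of $\rho$ meets two competing requirements.
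Since $\rho t^2\ll t$, the spikes hardly move $z$ in the Euclidean norm. Since
$\rho^{-1/2}\ll q$, the logarithm can be approximated on $[\rho,\Lambda]$ in degree well
below $q$.

The proof rests on four lemmas, of which the third is the main one.

\begin{lemma}\label{lem:geometry}
For every $z\in\{\pm1\}^m$, a string $b\sim\nu_z$ satisfies
$\dist(b,\beta(z))\le t^{-1/4}$ with probability at least $1-\exp(-t)$. Moreover,
$\dist(\beta(y),L)\ge\tau$ for more than half of all $y\in\{\pm1\}^m$.
\end{lemma}

\begin{lemma}\label{lem:spike}
For every $w\in\{\pm1\}^t$ there is a signed measure $\omega$ on $\RR^t$ with
$|\omega|\le24^d\,\Gamma$ such that $\int f\,d\omega=f(w)$ for all polynomials $f$ of
degree at most $d$.
\end{lemma}

\begin{lemma}\label{lem:fool}
Let $p$ be hyperbolic of degree $k\le t^d$ with cone $K\subseteq V$, and let
$e\in\inte K$. Let $F\colon\{0,1\}^M\to V$ have degree at most $d$, with
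$\|F\|_e\le3t^d$ and $F(b)\succeq e/4$ for all $b$. Then
\[
  \Bigl|\,\EE_{x\in X^T}\log p(\bar F(x))-\EE_{y\in\{\pm1\}^m}\log p(\bar F(y))\Bigr|
  \le\exp(-t^{1/8}).
\]
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $\sigma,\sigma'$ be nonnegative measures on $[-1,1]$ of the same mass $k\le t^d$.
Suppose that $|\int\log(1+\zeta\lambda)\,d(\sigma-\sigma')(\lambda)|\le2\exp(-t^{1/8})$
for all $\zeta\in[-\frac12,\frac12]$. Then
$|\int(1-\lambda)^r\,d(\sigma-\sigma')(\lambda)|\le1$ for $r=\lfloor t^{1/10}\rfloor$.
\end{lemma}

We combine the lemmas first and prove them afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\eta=t^d\exp(-t)$. We have $Q(b)\succeq-t^de$ for every $b$. Therefore
$\EE\,Q(b)\succeq-\eta e$ for any random string $b$ which lies in $L$ with probability at
least $1-\exp(-t)$. By Lemma~\ref{lem:geometry}, this gives
\begin{equation}\label{eq:onX}
  \bar Q(x)\succeq-\eta e\qquad\text{for }x\in X^T .
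\end{equation}

For $0\le i\le d$ let $Q_i(b)=Q(\frac i{10d}\,b)$. A string of independent bits with means
at most $\frac1{10}$ has more than $M/5$ ones with probability at most $\exp(-M/50)$.
Hence $Q_i(b)\succeq-\eta e$ for \emph{every} $b$, and
\[
  E(b):=e+\frac1{d+1}\sum_{i=0}^dQ_i(b)\succeq e/2 .
\]
Lagrange interpolation of $s\mapsto Q(sb)$ gives $Q(b)=\sum_ic_iQ_i(b)$, where
$\sum_ic_i=1$ and $\sum_i|c_i|\le\sum_i\frac{(10d)^d}{i!\,(d-i)!}\le60^d$. Consequently
\begin{equation}\label{eq:dom}
  \pm Q(b)\preceq60^d\sum_i\bigl(Q_i(b)+\eta e\bigr)+\eta e
  \preceq(d+1)60^dE(b)\preceq\Lambda E(b).
\end{equation}

Let $\lambda_1(z),\dots,\lambda_k(z)$ be the eigenvalues of $\bar Q(z)/\Lambda$ in
direction $\bar E(z)$. By~\eqref{eq:dom} they lie in $[-1,1]$. Let $\sigma$ and $\sigma'$
be the averages of their counting measure over $z\in X^T$ and over $z\in\{\pm1\}^m$,
respectively. For $\zeta\in[-\frac12,\frac12]$ the map $F_\zeta=E+\zeta Q/\Lambda$ has
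$F_\zeta\succeq E/2\succeq e/4$ and $\|F_\zeta\|_e\le3t^d$. If $p$ is the polynomial
defining $K$, then
\[
  \log p(\bar F_\zeta(z))-\log p(\bar F_0(z))=\sum_i\log\bigl(1+\zeta\lambda_i(z)\bigr).
\]
So Lemma~\ref{lem:fool}, applied to $F_\zeta$ and to $F_0$, yields the hypothesis of
Lemma~\ref{lem:moments}.

By~\eqref{eq:onX}, the measure $\sigma$ is supported on $[-2\eta,1]$. Thus, with
$r=\lfloor t^{1/10}\rfloor$,
\[
  \int(1-\lambda)^r\,d\sigma'\le k(1+2\eta)^r+1\le3k .
\]
The integrand is nonnegative, so $\sum_i(1-\lambda_i(y))^r\le6k$ for at least half of all
$y$. By Lemma~\ref{lem:geometry}, one of these $y$ has $\dist(\beta(y),L)\ge\tau$. Since
$\log k=O(\log^2t)$, we get
\[
  \lambda_i(y)\ge1-(6k)^{1/r}\ge-\xi/\Lambda\qquad\text{for all }i .
\]
This means $\bar Q(y)+\xi\bar E(y)\in K$. We take $b^*=\beta(y)$ and $\nu=\nu_y$. By the
definition of $E$, we have $\bar E(y)=e+\EE_{\nu'}Q$ for some distribution $\nu'$, which
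gives~(b). The remaining part of~(a) follows from Lemma~\ref{lem:geometry}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Except with probability $\exp(-\rho T/3)$, at most $2\rho T$ blocks are replaced. Each of
them moves by at most $2t$ in the Euclidean norm, so that $\|z-z'\|_2\le3t^{23/4}$. Fix
such a $z'$, and let $N$ be a standard normal variable. The probability that
$b_{g,\theta}\ne\beta(z)_{g,\theta}$ is the probability that $\theta$ separates
$\langle g,z\rangle$ from $\langle g,z'\rangle+t^5N$. Summing over $\theta$ and averaging
over $g$, we find
\[
  \EE\dist(b,\beta(z))\le\frac{\|z-z'\|_2+t^5+1}{20\,t^6}\le\frac{t^{-1/4}}5 .
\]
The bits are independent given $z'$, and $M\ge t^6$. Hoeffding's inequality now proves the
first claim.

We have $|X^T|\le t^{qT}=\exp(o(m))$. By Hoeffding's inequality and a union bound, all but
a fraction $o(1)$ of the $y\in\{\pm1\}^m$ differ from every $x\in X^T$ in at least $m/4$
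coordinates. Fix such a $y$ and any $x\in X^T$. For uniform $g\in G$, the variable
$Z=\langle g,x-y\rangle$ satisfies $\EE Z^2\ge m$ and $\EE Z^4\le3(\EE Z^2)^2$. The
Paley--Zygmund inequality gives $|Z|\ge\sqrt m/2$ with probability at least $\frac3{16}$.
By Chebyshev's inequality, each of $|\langle g,x\rangle|$ and $|\langle g,y\rangle|$
exceeds $10\sqrt m$ with probability at most $\frac1{100}$. As
$\frac3{16}-\frac2{100}>\frac16$, it follows that
\[
  \dist(\beta(x),\beta(y))\ge\frac16\cdot\frac{\sqrt m/2}{20\sqrt m}=2\tau .
\]
Finally, the fraction of ones in $\beta(y)$ is at least
$\frac12-\EE_g|\langle g,y\rangle|/(20\sqrt m)\ge0.45$. So $\beta(y)$ has distance at
least $\tau$ from both parts of $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
This is Richardson extrapolation. Let $Y$ be $tw_i$ times the $i$th unit vector, where $i$
is uniform; then $\EE Y=w$. Let $\omega_s$ be the distribution of the average of $s$
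independent copies of $Y$. For $1\le s\le d$ we have $\omega_s\le d\,2^d\,\Gamma$.

Let $f$ be a monomial of degree $j\ge1$. Expand $\int f\,d\omega_s$ as a sum over
$j$-tuples of copies, and group the tuples by their pattern of coincidences. A pattern
with $l$ distinct copies has the coefficient $s(s-1)\cdots(s-l+1)/s^j$, and the pattern
with $l=j$ has expectation $f(w)$. Hence $\int f\,d\omega_s$ is a polynomial in $1/s$ of
degree less than $j$, with constant term $f(w)$. Interpolating at
$1,\frac12,\dots,\frac1d$, we see that
\[
  \omega=\sum_{s=1}^d\frac{(-1)^{d-s}s^d}{s!\,(d-s)!}\,\omega_s
\]
reproduces all polynomials of degree at most $d$. The absolute values of the coefficients
sum to at most $(2d)^d/d!\le6^d$, and $d\,2^d6^d\le24^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
Fix all blocks of $z\in\{\pm1\}^m$ except one, and call that block $w$. We show that
$\log p(\bar F(z))$, as a function of $w\in\{\pm1\}^t$, is uniformly within
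$2k\exp(-t^{0.14})$ of a polynomial of degree at most $q$. Such a polynomial has the same
average over $X$ as over $\{\pm1\}^t$. Changing the distributions of the $T$ blocks one at
a time then proves the lemma, because $4kT\exp(-t^{0.14})\le\exp(-t^{1/8})$.

For $w\in\RR^t$, let $H(w)$ be the expectation of $F(\phi(z'))$ when the distinguished
block of $z'$ is set to $w$ and the others are perturbed as in the definition of $\nu_z$.
Put $h=\int H\,d\Gamma$. Then $H(w)\succeq e/4$ and $h\succeq e/4$, and
\[
  \bar F(z)=v(w):=(1-\rho)H(w)+\rho h .
\]

\emph{Step 1: complex values of $w$.} We have $H(w)=\sum_Jf_J(w)F_J$, where each $f_J$ is
a finite convex combination of products of at most $d$ coordinates of $\phi$. These
functions are entire. If $w\in\CC^t$ and $\|w\|_1\le t^5$, then every argument of $\Phi$
has imaginary part at most $1$ in absolute value. On that strip
$|\Phi|\le1+\exp(\frac12)/\sqrt{2\pi}\le2$, so $|f_J(w)|\le2^d$.

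This has two consequences. First, $\|\cdot\|_h\le4\|\cdot\|_e$, so
by~\eqref{eq:complex} the eigenvalues of $v(w)$ in direction $h$ satisfy
\begin{equation}\label{eq:crude}
  |\lambda_i|\le24\,(2t)^d+1\le t^{2d}\qquad\text{for }w\in\CC^t,\ \|w\|_1\le t^5 .
\end{equation}
Second, let $H_d$ be the Taylor polynomial of degree $d$ of $H$ at $0$. Cauchy's estimate
for $s\mapsto f_J(sw)$ on the disc $|s|\le t^4$ gives
\begin{equation}\label{eq:taylor}
  \|H(w)-H_d(w)\|_e\le3t^d\cdot2^{d+1}t^{-4(d+1)}\le t^{-2d}
  \qquad\text{for }w\in\RR^t,\ \|w\|_1\le t .
\end{equation}

\emph{Step 2: sign vectors.} Let $w\in\{\pm1\}^t$. Apply Lemma~\ref{lem:spike} to $H_d$,
and use~\eqref{eq:taylor} at $w$ and on the support of $\Gamma$. Since $H$ takes values in
$K$, we obtain
\[
  H(w)\preceq\int H\,d\omega+(1+24^d)t^{-2d}e\preceq(24^d+1)h\preceq\Lambda h .
\]
Hence $\rho h\preceq v(w)\preceq\Lambda h$. In other words, the eigenvalues of $v(w)$ in
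direction $h$ lie in $[\rho,\Lambda]$. Note that $h$ does not depend on $w$.

\emph{Step 3: the logarithm.} Let $\mathsf T_j$ be the Chebyshev polynomials, and put
\[
  \kappa=\frac{\sqrt\Lambda-\sqrt\rho}{\sqrt\Lambda+\sqrt\rho},\qquad
  C=\frac{(\sqrt\Lambda+\sqrt\rho)^2}4,\qquad
  u(\lambda)=\frac{\Lambda+\rho-2\lambda}{\Lambda-\rho}.
\]
Then $\lambda=C(1-2\kappa u(\lambda)+\kappa^2)$. For $\lambda\in[\rho,\Lambda]$ we have
$|u(\lambda)|\le1$, and therefore
\[
  \log\lambda=\log C-2\sum_{j\ge1}\frac{\kappa^j}j\,\mathsf T_j(u(\lambda)).
\]
Let $\psi$ be this series truncated after $j=D:=\lfloor t^{0.9}\rfloor$. Since
$1-\kappa\ge\sqrt{\rho/\Lambda}=t^{-0.755}$, the error on $[\rho,\Lambda]$ is at most
$2\kappa^D/(1-\kappa)\le\exp(-t^{0.14})$. By Step~2, the entire function
$\Theta(w)=\tr_h\psi(v(w))$ satisfies
\[
  |\log p(v(w))-\log p(h)-\Theta(w)|\le k\exp(-t^{0.14})\qquad\text{for }w\in\{\pm1\}^t .
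\]

\emph{Step 4: truncation.} If $|\lambda|\le t^{2d}$, then $|u(\lambda)|\le t^{2d}$ and
$|\mathsf T_j(u(\lambda))|\le(3t^{2d})^j$. By~\eqref{eq:crude}, it follows that
\[
  |\Theta(w)|\le k\bigl(|\log C|+2D(3t^{2d})^D\bigr)\le t^{3dD}
  \qquad\text{for }w\in\CC^t,\ \|w\|_1\le t^5 .
\]
For $w\in\{\pm1\}^t$, apply Cauchy's estimate to $s\mapsto\Theta(sw)$ on $|s|\le t^4$. It
shows that $\Theta(w)$ differs from the value of the Taylor polynomial of $\Theta$ of
degree $dD$ by at most $2t^{3dD}t^{-4(dD+1)}\le\exp(-t^{0.14})$. As $dD\le q$, the proof
is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Put $\delta=\exp(-t^{1/8})$ and $a_j=\int\lambda^j\,d(\sigma-\sigma')$, so that $a_0=0$
and $|a_j|\le2k$. On $[-\frac12,\frac12]$, the polynomial
$f(\zeta)=\sum_{j=1}^t(-1)^{j-1}a_j\zeta^j/j$ is bounded by
$2\delta+2k\,2^{-t}\le3\delta$. By Markov's inequality for polynomials, each
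differentiation increases the maximum on this interval by a factor of at most $2t^2$. Hence
$|a_j|\le|f^{(j)}(0)|\le3\delta(2t^2)^j$ for $1\le j\le t$. The integral in question is
thus at most $3\delta(1+2t^2)^r\le1$ in absolute value.
\end{proof}

\section{Proof of Theorem~\ref{thm:measure}}\label{sec:pfthm}

We need three more lemmas. The first extracts a map of low degree from an arbitrary map
into a cone.

\begin{lemma}\label{lem:restrict}
Let $K$ be a hyperbolicity cone of degree less than $k$, let $A\colon\{0,1\}^n\to K$, and
let $N\ge2$ be an integer with $N^3\le n$. In the space of signed measures on $\{0,1\}^n$
there is a hyperbolicity cone $K'$ of degree at most $k$ with the following properties.
\begin{enumerate}[(a)]
\item $K'$ contains all probability measures, and $\mu(A)\in K$ for all $\mu\in K'$.
\item There are a probability measure $e\in\inte K'$ and an injection
$\pi\colon[N]\to[n]$ such that the signed measures
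$\mu_S(x)=2^{-n}\prod_{i\in S}(-1)^{x_{\pi(i)}}$, $S\subseteq[N]$, satisfy
\[
  \sum_{|S|\ge j}\|\mu_S\|_e\le2kN^{-j/2}\qquad\text{for all }j\ge0 .
\]
\end{enumerate}
\end{lemma}

The second lets a formula test for closeness to $L$, in such a way that a few of its
variables reveal only a few input bits. This is a zero-knowledge proof of proximity. We
claim no novelty for the idea~\cite{KPT,IKOS,IW,GOS}, but we prove the exact form we use.

\begin{lemma}\label{lem:zk}
There is an absolute constant $c>0$ with the following property. Let
$\emptyset\ne L\subseteq\{0,1\}^M$ be accepted by a nondeterministic circuit of size
$s\ge M$, and let $1\le d\le s$. Then there are an instance $\Psi$ of Max-3SAT with
rational weights and $s^{O(1)}$ variables, the first $M$ of which are called the input, and
distributions $\Pi_b$ on assignments, for $b\in L$, such that:
\begin{enumerate}[(a)]
\item $\Pi_b$ is supported on assignments which have input $b$ and satisfy all of $\Psi$;
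\item every assignment with input $b\in\{0,1\}^M$ has value at most $1-c\dist(b,L)$;
\item for every set $S$ of at most $d$ variables there is $J\subseteq[M]$ with $|J|\le d$
such that the marginal of $\Pi_b$ on $S$ depends only on $(b_a)_{a\in J}$.
\end{enumerate}
\end{lemma}

The third is the theorem with a small gap. It is where Proposition~\ref{prop:main} is used.

\begin{lemma}\label{lem:gap}
There are absolute constants $\gamma_0,\eta_0>0$ such that the following holds for all
large $n$. For every hyperbolicity cone $K$ of degree at most $n^{\gamma_0\log n}$ and every
$A\colon\{0,1\}^n\to K$, there are a signed measure $\mu$ of mass $1$ and an instance $I$
of Max-3SAT with rational weights such that
\[
  \mu(A)\in K,\qquad\opt(I)\le1-\eta_0,\qquad\mu(\val_I)\ge1-n^{-\gamma_0}.
\]
\end{lemma}

We prove the lemmas in this order, and then amplify the gap.

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
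Let $p$ define $K$, and let $e_0\in\inte K$. Expand
$p(\mu(A)+se_0)=\sum_ls^lp_l(\mu)$, and let $l$ be the least index with
$p_l\not\equiv0$. For $s>0$ the polynomial $\mu\mapsto(is)^{-l}p(\mu(A)+ise_0)$ does not
vanish when all coordinates of $\mu$ have positive imaginary part, by~\eqref{eq:tube}.
Letting $s\to0$, Hurwitz's theorem gives the same property for $p_l$, and hence for
$p'(\mu)=\mu(1)\,p_l(\mu)$.

The polynomial $p'$ is real and homogeneous, of degree between $1$ and $k$. The property
just proved shows that it has no zero in the open orthant and that, after a possible change
of sign, it is hyperbolic in the direction of the all-ones vector $\mathbf 1$. Its cone
$K'$ therefore contains the orthant. For $\mu\in\inte K'$, the vector $\mu(A)$ has exactly
$l$ zero eigenvalues in direction $e_0$. The other eigenvalues are positive at
$\mu=\mathbf 1$, so by continuity they are positive throughout $\inte K'$. This proves~(a).

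Let $e$ maximize $p'$ among the probability measures. Then $p'(e)>0$, so $e\in\inte K'$.
Let $\delta_x$ be the point mass at $x$. The derivative of $p'$ at $e$ along $\delta_x-e$
is not positive, which says $\tr_e\delta_x\le\deg p'\le k$. The quadratic form
$|\mu|^2:=\tr_e(\mu^2)$ is positive semidefinite, and $\|\mu\|_e\le|\mu|$. Since
$\delta_x$ has nonnegative eigenvalues, $|\delta_x|\le k$. By Parseval's identity, the
squared seminorms of the Fourier coefficients of the map $x\mapsto\delta_x$ sum to at most
$k^2$.

Take $N$ disjoint groups of $N^2$ variables, and choose $\pi(i)$ independently and
uniformly in the $i$th group. The measure $\mu_S$ is the Fourier coefficient at $\pi(S)$,
so $\EE_\pi\sum_SN^{2|S|}|\mu_S|^2\le k^2$. Fix $\pi$ for which the sum is at most $k^2$.
Now~(b) follows from the Cauchy--Schwarz inequality, because
$\sum_{|S|\ge j}N^{-2|S|}\le2N^{-j}$.
\end{proof}

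For Lemma~\ref{lem:zk} we quote two results.

\begin{theorem}[Polishchuk and Spielman~\cite{PS}]\label{thm:PS}
Let $U$ be a set of $10\Delta$ elements of a field. Let $C_u$ and $R_v$, for $u,v\in U$, be
univariate polynomials of degree at most $\Delta$, with $C_u(v)\ne R_v(u)$ for at most a
fraction $\frac1{100}$ of the pairs $(u,v)\in U^2$. Then there is a polynomial $W$ of degree
at most $\Delta$ in each of two variables such that $W(u,v)\ne C_u(v)$ for at most a
fraction $\frac2{100}$ of the pairs.
\end{theorem}

\begin{theorem}[Assignment testers, Dinur~\cite{Dinur}]\label{thm:tester}
There is $c_0>0$ such that every Boolean circuit has a 3CNF formula of polynomial size, in
the inputs of the circuit and auxiliary variables, with the following properties. Every
accepted input extends to a satisfying assignment. Every assignment whose input has
relative distance at least $\delta$ from all accepted inputs violates at least a fraction
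$c_0\delta$ of the clauses.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:zk}]
Increase $s$ by a constant factor, put $\Delta=s+2d$, and let $\FF$ be a prime field with
between $12\Delta$ and $24\Delta$ elements. Introducing a variable for each wire gives
polynomials $P_1,\dots,P_s$ of degree at most $2$ on $\FF^s$ whose common zero set
projects, on the first $M$ coordinates, exactly onto $L$. Fix distinct
$h_1,\dots,h_s\in\FF$ and a set $U\subseteq\FF\setminus\{0,h_1,\dots,h_s\}$ of size
$10\Delta$.

\emph{A system with large symbols.} Besides the input bits $b_a$, there are three kinds of
symbols, all made of univariate polynomials of degree at most $\Delta$: a \emph{column}
$(C_u,C'_u)$ for each $u\in U$, a \emph{row} $(R_v,R'_v)$ for each $v\in U$, and a
polynomial $f_a$ for each $a\in[M]$. There are two kinds of tests.
\begin{enumerate}[(I)]
\item For $u,v\in U$: check that $C_u(v)=R_v(u)$, that $C'_u(v)=R'_v(u)$, and that
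\begin{equation}\label{eq:column}
  u\,C'_u(h_i)=P_i\bigl(C_u(h_1),\dots,C_u(h_s)\bigr)\qquad\text{for all }i .
\end{equation}
\item For $u\in U$ and $a\in[M]$: check that $C_u(h_a)=f_a(u)$ and $f_a(0)=b_a$.
\end{enumerate}

Suppose that at most a fraction $\frac1{100}$ of the tests~(I) fail. Theorem~\ref{thm:PS},
applied twice, gives bivariate polynomials $W$ and $W'$. Distinct polynomials of degree at
most $\Delta$ differ on at least $90\%$ of $U$. So for at least $90\%$ of all $u$, the
column equals $(W(u,\cdot),W'(u,\cdot))$ and satisfies~\eqref{eq:column}. Therefore
\[
  uW'(u,h_i)=P_i\bigl(W(u,h_1),\dots,W(u,h_s)\bigr)
\]
holds identically in $u$, both sides having degree at most $2\Delta$. Setting $u=0$ shows
that $(W(0,h_a))_{a\in[M]}\in L$. If $b_a\ne W(0,h_a)$, then $f_a(0)\ne b_a$ or
$f_a\ne W(\cdot,h_a)$, and in both cases at least $80\%$ of the tests~(II) for $a$ fail. We
conclude that, whatever the symbols are, a random test of a random kind fails with
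probability at least $\dist(b,L)/200$.

\emph{The random symbols.} For $b\in L$ fix a common zero $w$ of the $P_i$ which extends
$b$. Choose independent uniformly random polynomials $f_1,\dots,f_s$ of degree at most $d$
with $f_i(0)=w_i$. Then $f'_i(u):=P_i(f_1(u),\dots,f_s(u))/u$ is a polynomial of degree less
than $2d$. Let $l_1,\dots,l_s$ be the Lagrange basis for $h_1,\dots,h_s$, and let
$Z(v)=\prod_i(v-h_i)$. Put
\[
  W(u,v)=\sum_if_i(u)l_i(v)+Z(v)Y(u,v),\qquad
  W'(u,v)=\sum_if'_i(u)l_i(v)+Z(v)Y'(u,v),
\]
where $Y,Y'$ are independent and uniform among the polynomials of degree at most $2d$ in
$u$ and less than $d$ in $v$. As columns and rows take the restrictions of $(W,W')$.
Together with $f_1,\dots,f_M$ they pass all tests.

Let $U_1,U_2\subseteq U$ and $J\subseteq[M]$ have at most $d$ elements each. We claim that
the joint distribution of the columns in $U_1$, the rows in $U_2$, and the $f_a$ with
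$a\in J$ depends only on $(b_a)_{a\in J}$. Let $\tilde b\in L$ agree with $b$ on $J$, and
let $\tilde w$ be the zero chosen for it. Couple the two experiments by
\[
  \tilde f_i(u)=f_i(u)+(\tilde w_i-w_i)\prod_{u_1\in U_1}(1-u/u_1).
\]
Then $\tilde f_a=f_a$ for $a\in J$, and on $U_1$ we have $\tilde f_i=f_i$ and
$\tilde f'_i=f'_i$ for all $i$. So $B(u,v)=\sum_i(\tilde f_i-f_i)(u)\,l_i(v)$ vanishes for
$u\in U_1$. Let $Y_0$ be the polynomial of degree less than $|U_2|$ in $v$ with
$Y_0(\cdot,v)=B(\cdot,v)/Z(v)$ for $v\in U_2$. It has degree at most $2d$ in $u$, and it
also vanishes for $u\in U_1$. Given the $f_i$, the polynomial $\tilde Y=Y-Y_0$ is again
uniform, and $\tilde W-W=B-ZY_0$ vanishes whenever $u\in U_1$ or $v\in U_2$. The same
argument applies to $W'$, and the claim follows.

\emph{Passing to bits.} Encode each column, each row and each $f_a$ by a block of Boolean
variables, using a binary linear code of length $s^{O(1)}$ and relative distance at least
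$\frac1{10}$. Represent $b_a$ by a block of the same length in which the single variable
$b_a$ is repeated. Each test reads at most three blocks. A circuit of size $s^{O(1)}$ checks
that these blocks encode symbols which pass the test. Apply Theorem~\ref{thm:tester} to each
of these circuits, with fresh auxiliary variables. The instance $\Psi$ picks a random test of
a random kind, and then a random clause of its formula. We discard tautologies and pad
clauses with fewer than three distinct variables, which costs a factor of at most $4$
in~(b).

Given any assignment, decode every block to a nearest encoding of a symbol. If a test fails
on the decoded symbols, then the input of its circuit has distance at least $\frac1{60}$
from every accepted input. This proves~(b). To define $\Pi_b$, encode the random symbols
above, and set the auxiliary variables of each test by a fixed rule from the symbols that
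the test reads. Then~(a) holds. Every variable is a function of at most one column, one row
and one $f_a$, so the claim gives~(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Apply Lemma~\ref{lem:zk} to the set $L$ of Definition~\ref{def:L} and the number $d$ of
Section~\ref{sec:poly}. After adding unused variables, $\Psi$ has $N=t^{c_1}$ variables, for
an absolute integer $c_1\ge1$. Let $t$ be the largest power of two with $N^3\le n$, and put
$k=\lfloor t^{d/4}\rfloor$. Then $k=n^{\Omega(\log n)}$, so $K$ has degree less than $k$ if
$\gamma_0$ is small. Take $K'$, $e$, $\pi$ and $\mu_S$ from Lemma~\ref{lem:restrict}. We use
$\pi$ to regard instances on $N$ variables as instances on $n$ variables.

For $\alpha\in\{0,1\}^N$ let $\chi_S(\alpha)=\prod_{i\in S}(-1)^{\alpha_i}$. The sum
$\sum_S\chi_S(\alpha)\mu_S$ is the uniform probability measure on
$\{x\mid x\circ\pi=\alpha\}$, so it lies in $K'$. With $\eta=2kN^{-(d+1)/2}\le1/t$, it
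follows that
\[
  P(\alpha):=\eta e+\sum_{|S|\le d}\chi_S(\alpha)\mu_S\in K' .
\]
The measure $P(\alpha)$ has mass $1+\eta$. The value function of a Max-3SAT instance $I$ on
$N$ variables has degree at most $3\le d$, and therefore
\begin{equation}\label{eq:value}
  P(\alpha)(1-\val_I)=1-\val_I(\alpha)+\eta\,e(1-\val_I).
\end{equation}

Let $|S|\le d$. By Lemma~\ref{lem:zk}(c), the function $b\mapsto\EE_{\Pi_b}\chi_S$ on $L$
is the restriction of a function $m_S\colon\{0,1\}^M\to[-1,1]$ that depends on at most $d$
bits; we take $m_\emptyset=1$. The absolute values of the multilinear coefficients of $m_S$
sum to at most $3^d$. Define, for all $b\in\{0,1\}^M$,
\[
  Q(b)=\eta e+\sum_{|S|\le d}m_S(b)\mu_S .
\]
This map has degree at most $d$, and $\|Q\|_e\le\eta+3^d\cdot2k\le t^d$. For $b\in L$ we
have $Q(b)=\EE_{\Pi_b}P\in K'$. Proposition~\ref{prop:main} now gives $b^*$, $\nu$ and
$\nu'$ such that
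\[
  \mu':=\EE_\nu Q+\xi(e+\EE_{\nu'}Q)\in K' .
\]
The mass of $\mu'$ is at least $1$. Let $\mu$ be $\mu'$ divided by its mass. Then
$\mu(A)\in K$.

Let $I$ give weight $\frac12$ to $\Psi$ and weight $\frac1{2M}$ to each of the constraints
$b_a=b^*_a$. We write such a constraint as four clauses of equal weight, using two further
variables; exactly one of the four is violated if $b_a\ne b^*_a$, and none otherwise. Every
$b$ has distance at least $\tau/2$ from $b^*$ or from $L$. By Lemma~\ref{lem:zk}(b), we get
$\opt(I)\le1-\eta_0$ with $\eta_0=\min\{\tau/16,\,c\tau/4\}$.

For $b\in L$, equation~\eqref{eq:value} and Lemma~\ref{lem:zk}(a) give
\[
  Q(b)(1-\val_I)=\tfrac18\dist(b,b^*)+\eta\,e(1-\val_I).
\]
Both sides are multilinear of degree at most $d$ in $b$, and $L$ contains all strings with
at most $d$ ones. So the identity holds for \emph{all} $b$. Hence
\[
  \mu'(1-\val_I)\le\tfrac18\xi+\eta+\xi\bigl(1+\tfrac18+\eta\bigr)\le3\xi .
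\]
Thus $\mu(\val_I)\ge1-3t^{-1/20}\ge1-n^{-\gamma_0}$ if $\gamma_0$ is small.
\end{proof}

\subsection{Amplifying the gap}

We use H\aa stad's reduction. What matters here is that it encodes assignments locally and
independently of the instance. Given $n_0$ variables and an integer $u$, introduce a new
variable $[S,f]$ for every set $S$ of at most $3u$ old variables and every
$f\colon\{0,1\}^S\to\{0,1\}$. For $x\in\{0,1\}^{n_0}$ let $\enc(x)$ give $[S,f]$ the value
$f(x|_S)$. The following is the content of the completeness and soundness analysis of the
three-query linear test in~\cite[Section~5]{Hastad}, combined with parallel
repetition~\cite{Raz}. (The formulas in~\cite{Hastad} have bounded occurrence, but the
analysis of this test does not use that. Rational weights amount to repeated clauses.)

\begin{theorem}[H\aa stad]\label{thm:hastad}
For all $\eta_0,\eps>0$ there is $u$ with the following property. To every $u$-tuple $C$ of
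clauses one can assign a distribution $I_C$ on XOR equations in three, not necessarily
distinct, variables $[S,f]$, with $S$ among the variables of $C$, such that:
\begin{enumerate}[(a)]
\item if $x$ satisfies all clauses of $C$, then $\val_{I_C}(\enc(x))\ge1-\eps$;
\item if $I$ is an instance of Max-3SAT with rational weights and $\opt(I)\le1-\eta_0$, then
the mixture $I'$ of the $I_C$, over $u$ independent clauses drawn from $I$, has
$\opt(I')\le\frac12+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
Take $\eta_0$ from Lemma~\ref{lem:gap} and $u$ from Theorem~\ref{thm:hastad}. Let
$n_0=\Theta(n^{1/(3u)})$ be maximal such that there are at most $n$ new variables, and pad
$\enc(x)$ with zeros. Consider the map which sends $x\in\{0,1\}^{n_0}$ to $A(\enc(x))$
together with the indicators of all events $x|_S=\alpha$ with $|S|\le3u$. It takes values in
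the product of $K$ and an orthant of dimension $n_0^{O(u)}$. For small $\gamma$ this product
has degree at most $n_0^{\gamma_0\log n_0}$.

Lemma~\ref{lem:gap} gives an instance $I$ with $\opt(I)\le1-\eta_0$ and a signed measure
$\mu_0$ whose marginals on sets of at most $3u$ variables are probability measures. Let
$\mu$ be the image of $\mu_0$ under $\enc$. Then $\mu(A)\in K$. For every $C$ and $x$,
\[
  \val_{I_C}(\enc(x))\ge1-\eps-\#\{i\mid x\text{ violates }C_i\}.
\]
This inequality involves at most $3u$ variables, so we may integrate it against $\mu_0$.
Averaging over $C$ gives $\mu(\val_{I'})\ge1-\eps-un_0^{-\gamma_0}\ge1-2\eps$, whereas
$\opt(I')\le\frac12+\eps$.

It remains to remove the equations of $I'$ with a repeated variable, which are equations in
a single variable. In $\pm1$ notation, $\psi=2\val_{I'}-1$ is multilinear with only linear
and cubic terms. It is odd, so $|\psi|\le2\eps$ on $[-1,1]^n$. Its linear part
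$(8\psi(x/2)-\psi(x))/3$ is thus at most $6\eps$ in absolute value there. Replace each
equation in a single variable by two contradictory equations in three distinct variables,
each of half the weight. This deletes the linear part of $\psi$, and so changes the optimum
by at most $3\eps$. It also changes the value under $\mu$ by at most $3\eps$, since the
one-variable marginals of $\mu$ are probability measures. We have proved the theorem with
$5\eps$ in place of $\eps$.
\end{proof}

\subsection{A corollary}

The same kind of bound holds for the cut polytope. For Max-Cut, the assignments are the cuts
of the complete graph on $n$ vertices, and the instances are the nonnegative edge weights.

\begin{corollary}
For every $\eps>0$ there is $\gamma>0$ such that, for all large $n$, every hyperbolic
relaxation of Max-Cut on $n$ vertices of degree at most $n^{\gamma\log n}$ has an instance
with $0<\opt\le(\frac{16}{17}+\eps)\rel$.
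\end{corollary}

\begin{proof}
We follow the reduction in~\cite{Hastad}. For $r\in\{0,1\}$, Trevisan, Sorkin, Sudan and
Williamson~\cite{TSSW} give a weighted graph on three variable vertices, a reference vertex
on side $0$, and auxiliary vertices. The best placement of the auxiliary vertices cuts weight
$8+r$ if the three variables have parity $r$, and at most $7+r$ otherwise. Take
$\Theta(n^{1/3})$ variables, one reference vertex, and separate auxiliary vertices for every
possible equation. Let $\cut(x)$ extend the assignment $x$ by best placements.

Let $\bar x$ be the complement of $x$. Apply Theorem~\ref{thm:measure} to the map which
sends $x$ to $A_{\cut(x)}$, $A_{\cut(\bar x)}$, and the indicators of all events $x|_S=\alpha$
with $|S|=3$. Complementing all variables and right-hand sides if necessary, we may assume
that the equations with $r=1$ have total weight $w\le\frac12$. The corresponding weighted
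sum of gadgets has $\opt\le7.5+w+\eps$. Since the marginals of $\mu$ on triples are
nonnegative, it has $\rel\ge8+w-9\eps$. The ratio is at most $\frac{16}{17}+O(\eps)$.
\end{proof}

\section{Outlook}

Our bound is quasi-polynomial, while the corresponding bound for semidefinite programs is
exponential~\cite{PP}. The main loss occurs in~\eqref{eq:dom}. Extrapolating a polynomial of
degree $d$ from sparse strings to all strings costs a factor $2^{O(d)}$, and this factor has
to stay below a power of $t$. This forces $d=O(\log n)$. We do not know whether
Theorem~\ref{thm:main} holds up to degree $\exp(n^{\gamma})$.

The hard instances above come from a reduction, and we do not show that every gap instance
for the sum-of-squares hierarchy yields one for hyperbolic relaxations. For semidefinite
programs this is a theorem of~\cite{LRS}. Is it true, for every Boolean constraint
satisfaction problem, that hyperbolic relaxations of polynomial degree are no stronger than
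sum-of-squares relaxations of constant degree?

Finally, the dual of a hyperbolicity cone need not be a hyperbolicity cone, and our proof
places the assignments in the cone itself. Does Theorem~\ref{thm:main} remain true for affine
sections of the dual cones?

\end{document}
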